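# Learning Mixtures of Generalized Mallows Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Mallows model describes rankings of $m$ items through a central ranking and one spread parameter per item. We prove that, for every fixed $k$, an arbitrary mixture of $k$ such models can be properly learned to total variation distance $\varepsilon$ in time polynomial in $m$ and $1/\varepsilon$. The central rankings are unknown, the spreads may lie anywhere in $[0,1]$, and the components need not be separated. Earlier polynomial-time algorithms for Mallows mixtures allow only one spread per component. With unrestricted spreads, we know of no earlier polynomial-time proper learner even for a single generalized Mallows model.

We also show that $\Omega(m/\varepsilon^2)$ samples are needed already for one ordinary Mallows model with unknown central ranking. This is tight, up to a logarithm, for a single generalized model. Finally, a running time whose degree does not depend on $k$ would give a fixed-parameter algorithm for learning juntas.

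## 1 Introduction

In the model of Mallows (1957), a ranking has probability proportional to $\phi^{d}$, where $d$ is its Kendall distance from a central ranking. A single spread $\phi$ makes all items equally noisy. Fligner and Verducci (1986) removed this restriction by giving each item its own spread. Populations that hold several opinions are then modelled by mixtures of these *generalized Mallows models* (Meilă and Chen, 2010).

Learning theory has treated the two kinds of heterogeneity separately. Liu and Moitra (2018) learn mixtures of any fixed number of one-parameter models in polynomial time. Busa-Fekete, Fotakis, Szörényi and Zampetakis (2019) study one component with many spreads. In their Mallows Block model, the spreads are constant on the blocks of a known partition, and they obtain nearly optimal rates once the central ranking is known.

We handle both kinds together, with no assumption on the parameters. There are three obstacles.

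* Pairwise majorities can contradict the central ranking. With center $1,2,3$ and spreads $0,0,0.9$, item 3 precedes item 2 with probability above $0.6$.
* The components are not identifiable. The uniform distribution is a generalized Mallows model, and so are its restrictions to "$a$ before $b$" and "$b$ before $a$".
* One component can have spreads near both endpoints. Spreads near 0 stop items from ever meeting, and spreads near 1 erase the order between items that do meet.

### 1.1 Results and Techniques

**Learning mixtures.** Our main result is stated formally as Theorem 7.

**Informal Theorem 1.** *Given samples from any mixture $\mathcal M$ of $k$ generalized Mallows models, we can find in time $(mk/\varepsilon)^{\mathrm{poly}(k)}$ a mixture of $k$ such models within total variation distance $\varepsilon$ of $\mathcal M$.*

The algorithm looks at items that are adjacent in a sample. Within one component, the orders of disjoint adjacent pairs are independent coins. A product of affine functions of $k-1$ coins can therefore cancel $k-1$ components.

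This fails for components that differ from the target component only through a few items, and we do not try to cancel those. Instead we choose the product so that all surviving components keep *nonnegative* weights and agree with the target, away from $O(k^2)$ exceptional items, on the pairs that we need. Their contributions then average to nearly the right value.

Spreads near 0 leave the survivors free to interleave long stretches of the central ranking in different ways. We resolve this with one well-chosen sample. Spreads near 1 allow an exceptional item to carry $\Theta(m)$ bits that no other pair reveals. We recover these bits by a second, coarser cancellation. Both steps rest on Theorem 4, which shows that the required groups of items are simultaneously contiguous with inverse-polynomial probability.

**Learning one model.** For $k=1$, it is enough to count adjacencies and sort topologically (Theorem 6). This covers the Mallows Block model with unknown blocks and unknown center.

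**Informal Theorem 2.** *Any generalized Mallows model can be properly learned from $\tilde O(m^7/\varepsilon^2)$ samples, in time linear in the size of the data.*

**Lower bounds.** See Theorems 13 and 14.

**Informal Theorem 3.** *Without a limit on running time, the sample complexity of learning one generalized Mallows model is $\tilde\Theta(m/\varepsilon^2)$. The lower bound holds even for a single known spread. Learning $k$-mixtures in time $g(k)\,\mathrm{poly}(m/\varepsilon)$ is at least as hard as learning juntas in fixed-parameter time.*

Busa-Fekete et al. (2019, Section 5.2) state an upper bound of $\tilde O(d/\varepsilon^2+\log m)$ for $d$ blocks with arbitrary spreads. Its proof first recovers the center, using a theorem that assumes the spreads are bounded away from 1. Our lower bound shows that some such assumption is necessary.

**Open problems.** Our efficient algorithms are not sample-optimal. We do not know whether $\tilde O(m/\varepsilon^2)$ samples suffice in polynomial time for $k=1$. We also leave open the best exponent as a function of $k$; ours is $O(k^6)$.

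### 1.2 Related work

Braverman and Mossel (2009) and Caragiannis et al. (2016) recover the center of a one-parameter model. For the generalized model, Meilă et al. (2007) maximize the likelihood by a search that can take exponential time. Tang (2019) studies statistical properties of maximum likelihood in Mallows models.

Awasthi et al. (2014) learn mixtures of two one-parameter models, and Chierichetti et al. (2015) study identifiability and separated mixtures. Liu and Moitra (2018) recover the parameters of non-degenerate $k$-mixtures in time $m^{\mathrm{poly}(k)}$. For fixed $k$ and a fixed common spread, Mao and Wu (2022) need only $O(\log m)$ samples. De et al. (2018) treat other noise models, including the Cayley distance. These works aim at parameter recovery, which is impossible in general in our setting.

Several of our ingredients come from earlier work. Conditioning on contiguous blocks and cancelling components with test functions are ideas of Liu and Moitra (2018). Guessing a few coordinates and solving for the rest follows the work of Feldman et al. (2008) on mixtures of product distributions. So does the idea of deriving hardness from the learning of Boolean functions. The pairwise form (2.1) appears in the Markov chain literature as the "choose your weapon" model (Bhakta et al., 2013).

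## 2 Preliminaries and Notation

There are $m\ge2$ items, and $\varepsilon,\delta\in(0,1)$. We write $d_{TV}$ for total variation distance and put $0^0=1$.

### 2.1 Ranking Distributions

A generalized Mallows model $P$ has a central ranking $\pi$ and a spread $\phi_c\in[0,1]$ for each item $c$. We say that $a$ is *earlier* than $b$ if $a$ comes first in $\pi$. For a ranking $\sigma$, let $V_c(\sigma)$ count the items earlier than $c$ that follow $c$ in $\sigma$. Then
$$P(\sigma)=\frac1Z\prod_c\phi_c^{V_c(\sigma)},\qquad Z=\prod_c\ \sum_{v=0}^{\mathrm{rank}_\pi(c)-1}\phi_c^v .$$

The $V_c$ are independent truncated geometric variables. One can sample $\sigma$ by inserting the items in the order $\pi$, placing $c$ so that exactly $V_c$ items follow it (Doignon et al., 2004). On its range, $\Pr[V_c=v]$ is non-increasing in $v$, and
$$\Pr[V_c=v]\ge\phi_c^v/m,\qquad \Pr[V_c\ge v]\le\phi_c^v .$$

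**Strengths and biases.** The *strength* of $c$ is $s_c=(1-\phi_c)/(1+\phi_c)\in[0,1]$. If $a$ is earlier than $b$, define the *biases* $\theta(a,b)=s_b$ and $\theta(b,a)=-s_b$. Then
$$P(\sigma)\ \propto\prod_{a\text{ precedes }b\text{ in }\sigma}\bigl(1+\theta(a,b)\bigr).\tag{2.1}$$

For a set $C$ of items, let $P^C$ be the distribution on orders of $C$ given by the same formula. We call $C$ *contiguous* in $\sigma$ if it occupies consecutive positions.

**Lemma 1.** *Conditionally on disjoint sets $C_1,\dots,C_t$ all being contiguous, their internal orders are independent, with laws $P^{C_1},\dots,P^{C_t}$.*

*Proof.* Reordering a contiguous set changes only the factors of (2.1) that belong to pairs inside it. ∎

In particular, give an adjacent pair $(a,b)$ the sign $+1$ if $a$ comes first and $-1$ otherwise. This sign has conditional mean $\theta(a,b)$.

The next lemma is proved in Appendix A.

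**Lemma 2.** *Let $P,P'$ have strengths $s,s'$ with $\max_c|s_c-s'_c|\le\zeta$. Suppose that $s_a,s_b\le\zeta$ whenever the two centers order $a,b$ differently. Then $d_{TV}(P,P')\le4m^2\zeta$.*

### 2.2 Hypothesis Selection

**Theorem 3** (Devroye and Lugosi, 2001; Daskalakis and Kamath, 2014). *Suppose we can sample from and evaluate each of $S$ distributions, and one of them is within total variation distance $\varepsilon$ of an unknown $\mathcal M$. With $O(\varepsilon^{-2}\log(2S/\delta))$ samples from $\mathcal M$ and $\mathrm{poly}(S,1/\varepsilon,\log(2/\delta))$ operations, we can select one within $O(\varepsilon)$ of $\mathcal M$ with probability at least $1-\delta$.*

## 3 Contiguity and Isolation

Fix a model, number its items $1,\dots,m$ along the center, and put $\rho=1/(2m)$.

* An item $c$ is **weak** if $s_c\le1/m^2$.
* A pair $a<b$ is **short** if all items strictly between them are weak.
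* A pair $a<b$ is **linked** if it is short or $\phi_b^{\,b-a-1}\ge\rho$.
* A **clique** is a set of pairwise linked items.

Consecutive items are linked. A weak item $b$ is linked to every earlier item, because $\phi_b^{m-2}\ge1-2(m-2)/m^2\ge3/4$.

**Theorem 4.** *Disjoint cliques with $r$ items in total are simultaneously contiguous with probability at least $(2m)^{-5r^2}$. A single short pair is adjacent with probability at least $1/(4m^3)$.*

The proof is in Appendix B. Our second tool decides which components to cancel.

**Lemma 5.** *Let $\mathcal E$ be a family of sets of one or two items. Let $J$ be a set of at most $k$ indices with $1\in J$, let $x_j:\mathcal E\to[-1,1]$ for $j\in J$, and let $\tau\in(0,1)$. There exist*

* *a set $N\subseteq J$ containing 1,*
* *a set $U$ of at most $4k^2$ items, and*
* *pairwise disjoint* anchors *$e_l,e'_l\in\mathcal E$, for $l\in J\setminus N$, all contained in $U$,*

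*with the following properties.*

1. *If $j\in N$ and $e\in\mathcal E$ is disjoint from $U$, then $|x_j(e)-x_1(e)|\le\tau$.*
2. *The multilinear* filter
$$G(u)=\prod_{l\in J\setminus N}\frac{u_l-x_l(e_l)}{x_1(e_l)-x_l(e_l)}$$
*satisfies $|G|\le(2/\tau)^k$ on $[-1,1]^{J\setminus N}$. Its values $R_j=G\bigl((x_j(e_l))_l\bigr)$ satisfy*
$$R_1=1,\qquad 0\le R_j\le2^k\quad(j\in N),\qquad R_j=0\quad(j\notin N).$$

*Property 2 also holds with the anchors $e'_l$ in place of $e_l$.*

*Proof.* Say that $j$ *agrees* on $e$ if $|x_j(e)-x_1(e)|\le\tau$. Start with $N=\{1\}$ and $U_0=\emptyset$. We maintain that every $j\in N$ agrees on every set in $\mathcal E$ that is disjoint from $U_0$.

For each $l\notin N$ in turn, try to pick two sets on which $l$ disagrees. They must be disjoint from each other, from $U_0$, and from the earlier picks. If this gets stuck at $l$, add all picked items to $U_0$, add $l$ to $N$, and restart. This preserves the invariant.

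Some round among the first $k$ succeeds, and each round picks at most $4k$ items. Take the final picks as anchors, and let $U$ be their union with $U_0$. Property 1 follows.

Each denominator of $G$ exceeds $\tau$ in absolute value, which gives the bound on $|G|$. Every $j\in N$ agrees on the anchors, so each factor of $R_j$ lies in $(0,2)$. For $j\notin N$, the factor with $l=j$ vanishes. ∎

On sign vectors, a filter is determined by its anchors and the two values of each factor. It can therefore be described to uniform accuracy $\gamma$ with
$$O\bigl(k\log m+k^2\log(2/\tau)+k\log(k/\gamma)\bigr)\text{ bits}.\tag{3.1}$$

## 4 Warm-up: Learning a Single Generalized Mallows Model

**Theorem 6.** *From $n=O(m^7\varepsilon^{-2}\log(m/\delta))$ samples of a generalized Mallows model $P$, we can compute with $O(nm)$ operations a model $\hat P$ such that $d_{TV}(P,\hat P)\le\varepsilon$ with probability at least $1-\delta$.*

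*Proof.* For the analysis, number the items along the center. The spread of item 1 has no effect, so assume $s_1=0$. Put
$$\tau=\frac{\varepsilon}{16m^2},\qquad n_0=\lceil2\tau^{-2}\log(2m^2/\delta)\rceil,\qquad n=8m^3n_0.$$

Call a pair *measured* if it is adjacent in at least $n_0$ samples, and let $\hat\theta(a,b)$ be its average sign in those samples. By Lemma 1, Theorem 4 and Chernoff bounds, two things hold with probability at least $1-\delta$. Every short pair is measured, and every measured pair satisfies $|\hat\theta-\theta|\le\tau$.

Let $\hat s_c$ be the maximum of 0 and the measured values $\hat\theta(a,c)$. We always have $\theta(a,c)\le s_c$, with equality for $a=c-1$. Hence $|\hat s_c-s_c|\le\tau$.

Draw an arrow $a\to b$ if the pair is measured and $\hat\theta(a,b)+\hat s_a>2\tau$. If $b<a$, then $\theta(a,b)+s_a=0$, so there is no such arrow. If $a<b$ is short and $s_a+s_b>4\tau$, the arrow is present. Output the strengths $\hat s$, with any topological order of the arrows as the center.

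Suppose $a<b$ and $\max(s_a,s_b)>4\tau$. List $a$, then the items between $a$ and $b$ of strength above $4\tau$, then $b$. Successive entries form short pairs of total strength above $4\tau$, so the list is a directed path. The output therefore orders $a,b$ correctly. Lemma 2 with $\zeta=4\tau$ completes the proof. ∎

## 5 Learning Mixtures of Generalized Mallows Models

Let $\mathcal M=\sum_{j=1}^kw_jP_j$, where $P_j$ has center $\pi_j$, strengths $s^j$ and biases $\theta_j$. Put $M=mk/\varepsilon$.

**Theorem 7.** *There is an algorithm that uses $M^{O(k^3)}\log(2/\delta)$ samples from $\mathcal M$, runs in time $M^{O(k^6)}\,\mathrm{polylog}(2/\delta)$, and outputs a mixture $\hat{\mathcal M}$ of $k$ generalized Mallows models. With probability at least $1-\delta$, it satisfies $d_{TV}(\mathcal M,\hat{\mathcal M})\le\varepsilon$.*

Although the components are not identifiable, we can confine them to a short list.

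**Theorem 8.** *From $M^{O(k^3)}$ samples, we can compute in time $M^{O(k^5)}$ a list of generalized Mallows models with the following property. With probability at least $2/3$, every $P_j$ with $w_j\ge\varepsilon/k$ is within total variation distance $\varepsilon$ of a member of the list.*

*Proof of Theorem 7 from Theorem 8.* Form all mixtures of $k$ list members whose weights are multiples of $1/\lceil k/\varepsilon\rceil$. There are $M^{O(k^6)}$ of them.

The components of weight below $\varepsilon/k$ have total weight at most $\varepsilon$. So, when the list is good, one candidate is within $3\varepsilon$ of $\mathcal M$. Repeat $O(\log(2/\delta))$ times, apply Theorem 3 to all candidates using fresh samples, and rescale $\varepsilon$. ∎

To prove Theorem 8, we describe a deterministic *decoder*. It receives the samples and an *advice string* of $O(k^5\log M)$ bits, runs in time $M^{O(k^3)}$, and outputs one model. If one of its steps is undefined, it outputs an arbitrary model. The list consists of its outputs on all advice strings.

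It suffices to fix a component of weight at least $\varepsilon/k$ and to show that, with probability at least $1-1/(3k)$, some advice makes the output $\varepsilon$-close to it. This advice may depend on both the mixture and the samples.

Call the fixed component $P_1$. For the analysis, number the items along $\pi_1$. From now on, the symbols $s,\phi,\theta,V$ and the terms weak, short, linked and clique refer to $P_1$. Set
$$\xi=\frac{\varepsilon}{16m^2},\qquad \alpha=\frac\varepsilon k(2m)^{-45k^2},\qquad \tau=\frac{\alpha\,\xi^{k+1}}{(10k)^{10k}},\qquad \eta=\frac{\alpha\tau}8 .$$
All four numbers are at least $M^{-O(k^2)}$, and $13\tau\le4\xi\le1/m^2$.

### 5.1 Filtering the Mixture

Apply Lemma 5 with threshold $\tau$ to the linked pairs, taking $x_j(\{a,b\})=\theta_j(a,b)$ for $a<b$. We obtain surviving components $N$, exceptional items $U$, and two systems of anchors. By property 1,
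$$|\theta_j(a,b)-\theta(a,b)|\le\tau\qquad\text{for } j\in N\text{ and linked }a,b\notin U.\tag{5.1}$$

**Lemma 9.** *For every set $C$ with $2\le|C|\le k+1$ and $|C\cap U|\le1$, there are weights $W_j(C)\ge0$, for $j\in N$, with sum at most $2^k$. If $C$ is a clique, then $W_1(C)\ge\alpha$.*

*Using $O(k^4\log M)$ bits of advice, the decoder computes a number $\hat\mu(\omega)$ for every order $\omega$ of every such $C$. With probability at least $1-1/(6k)$, all these numbers are within $\eta$ of*
$$\mu(\omega)=\sum_{j\in N}W_j(C)\,P_j^C(\omega).$$

*Proof.* The two anchor systems are disjoint and lie in $U$, so one of them avoids $C$. Use that system. Let $F(\sigma)$ be zero unless each of its anchors is an adjacent pair in $\sigma$. In that case, let $F(\sigma)$ be the filter evaluated at the signs of the anchors.

Let $A_C$ be the event that $C$ and each of these anchors are contiguous. By Lemma 1 and multilinearity,
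$$\mathbb E_{\mathcal M}\bigl[F(\sigma)\mathbf 1\{C\text{ is contiguous, in order }\omega\}\bigr]=\sum_jw_jR_jP_j(A_C)\,P_j^C(\omega).$$
Set $W_j(C)=w_jR_jP_j(A_C)$. By Lemma 5, these weights vanish outside $N$, are nonnegative, and sum to at most $2^k$. If $C$ is a clique, Theorem 4 with $r\le3k$ gives $W_1(C)\ge\alpha$.

The advice specifies $U$, and both filters to accuracy $\eta/2$. By (3.1), this takes $O(k^4\log M)$ bits. This part of the advice does not depend on the samples.

The decoder takes empirical averages. There are $m^{O(k)}$ of them, and $|F|\le(2/\tau)^k$. By Hoeffding's inequality, $M^{O(k^3)}$ samples make every sampling error at most $\eta/2$ with the required probability. ∎

We assume from now on that these estimates are accurate.

### 5.2 Estimating the Spread Parameters

Call a pair $a,b\notin U$ *measured* if $\hat\mu(ab)+\hat\mu(ba)\ge\alpha/2$. For a measured pair, put
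$$\hat\theta(a,b)=\frac{\hat\mu(ab)-\hat\mu(ba)}{\hat\mu(ab)+\hat\mu(ba)} .$$
Put $\hat\theta=0$ on all other pairs.

For a measured pair, the same ratio formed from $\mu$ is a convex combination of the values $\theta_j(a,b)$, $j\in N$. The two ratios differ by at most $4\eta/(\alpha/2)=\tau$. Moreover, every linked pair outside $U$ is measured. Together with (5.1), this gives
$$\hat\theta(a,b)\le\max_{j\in N}\theta_j(a,b)+\tau\qquad\text{for measured pairs},\tag{5.2}$$
$$|\hat\theta(a,b)-\theta(a,b)|\le2\tau\qquad\text{for linked pairs outside }U.\tag{5.3}$$

Enlarge $U$ to a set $U^+$ by adding:

* item 1;
* every item $c$ with $c-1\in U$;
* for each $j\in N$, the item of $\{c\notin U:s_c\le\tau\}$ that comes first in $\pi_j$, if this set is nonempty.

Then $|U^+|\le10k^2$, and $U^+$ does not depend on the samples.

**Lemma 10.** *Let $j\in N$.*

1. *Every $c\notin U^+$ satisfies $|s_c^j-s_c|\le2\tau$.*
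2. *If $a<b$ are linked, lie outside $U^+$, and satisfy $s_a+s_b>3\tau$, then $a$ precedes $b$ in $\pi_j$.*

*Proof.* Let $c\notin U^+$, and suppose first that $s_c>\tau$. By (5.1), $\theta_j(c-1,c)$ is within $\tau$ of $s_c$, so it is positive. It therefore equals $s_c^j$.

Now suppose $s_c\le\tau$. Let $a$ be the item added to $U^+$ for $j$. Both $a$ and $c$ are weak, so they are linked, and $a$ precedes $c$ in $\pi_j$. Hence
$$s_c^j=\theta_j(a,c)\le|\theta(a,c)|+\tau\le2\tau .$$
This proves part 1.

For part 2, suppose that $b$ precedes $a$ in $\pi_j$. Then $-s_a^j=\theta_j(a,b)\ge s_b-\tau$. Part 1 now gives $s_a+s_b\le3\tau$, a contradiction. ∎

For $c\notin U^+$, the decoder sets $\hat s_c=\max_a\hat\theta(a,c)$, clipped to $[0,1]$. Applying (5.3) to the pair $(c-1,c)$ bounds this from below. Applying (5.2) and Lemma 10 bounds it from above. Thus
$$|\hat s_c-s_c|\le3\tau .$$
The advice gives $U^+$ and the strengths of its items to accuracy $\xi$.

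Divide the other items into *heavy* and *light* ones:
$$H=\{c\notin U^+:\hat s_c>10\tau\},\qquad L=\{c\notin U^+:\hat s_c\le10\tau\}.$$
Heavy items have $s_c>7\tau$. Light items have $s_c\le13\tau$, so they are weak.

### 5.3 Ordering the Heavy Items

Draw an arrow $a\to b$ when $\hat\theta(a,b)>\tau$. By (5.2), this means that $a$ precedes $b$ in the center of *some* surviving component. That component need not be $P_1$, so we use one sample to decide which arrows to trust.

Call a ranking $\sigma^*$ a *guide* if
$$V_c(\sigma^*)=0\quad\text{for } c\in U^+,\qquad \phi_c^{V_c(\sigma^*)}\ge\rho\quad\text{for } c\notin U^+ .$$
Under $P_1$, the $V_c$ are independent and $\Pr[\phi_c^{V_c}<\rho]\le\rho$. A sample from $\mathcal M$ is therefore a guide with probability at least $\frac{\varepsilon}{2k}m^{-10k^2}$. Our samples contain a guide with probability at least $1-1/(6k)$, and the advice gives its index.

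**Lemma 11.** *Given a guide and $O(k^2\log m)$ further bits of advice, the decoder finds the restriction of $\pi_1$ to $H\cup U^+$.*

*Proof.* Let $y\in H$. A *cut below $y$* is an item $z<y$, outside $U^+$, that is linked to no item of $(z,y]\setminus U^+$. Let $z(y)$ be the largest cut below $y$, or 0 if there is none. The *window* of $y$ is $H\cap(z(y),y]$.

Call a heavy item *terminal* if an item of $U^+$ lies between it and the next heavy item. There are at most $|U^+|$ terminal items. We prove three facts.

*(i) In the guide, the window of $y$ follows all other items of $H\cap[1,y]$.*

Write $z=z(y)$ and assume $z>0$. If $b\in(z,y]\setminus U^+$, then
$$\phi_b^{\,b-z-1}<\rho\le\phi_b^{V_b(\sigma^*)},$$
so $V_b(\sigma^*)\le b-z-1$. The last inequality also holds for $b\in(z,y]\cap U^+$, where $V_b(\sigma^*)=0$. By induction on $b$, every item of $(z,y]$ is inserted after all of $1,\dots,z$.

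*(ii) No arrow leads from $y$ to another item of its window.*

Let $a<y$ be in the window. No item of $[a,y)$ is a cut below $y$. Hence there is a path
$$a=a_0<a_1<\dots<a_t=y$$
outside $U^+$ in which successive items are linked. Take a shortest such path.

None of $a_2,\dots,a_t$ is weak, because a weak item is linked directly to $a_0$. Also $s_{a_0}>3\tau$. So every step has an endpoint of strength above $3\tau$. By Lemma 10, $a$ precedes $y$ in every $\pi_j$ with $j\in N$. This rules out the arrow $y\to a$.

*(iii) Every non-terminal $a<y$ in the window has an arrow into the window.*

The next heavy item $b$ is in the window, and only light items lie between $a$ and $b$. The pair is therefore short. By (5.3), $\hat\theta(a,b)\ge s_b-2\tau>\tau$.

We can now describe the advice. It lists the terminal items with their ranks in $H$. It also gives $|H\cap[1,z(y)]|$ as a function of the rank of $y$ in $H$.

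This function has a short description. Every cut $z$ satisfies $z+1\in U^+$, because consecutive items are linked. For a fixed $z$, the values of $y$ below which $z$ is a cut form an interval. So the function has at most $2|U^+|+1$ constant pieces.

The decoder identifies the heavy items from last to first. When $y$ is next, it knows the set $H\cap[1,y]$ of remaining items, and the advice gives the size of the window. By (i), it can read the window off the guide. If $y$ is terminal, the advice names it. Otherwise, by (ii) and (iii), $y$ is the only non-terminal item of the window with no arrow into the window.

Finally, the advice gives the ranks of the items of $U^+$ in $H\cup U^+$. ∎

### 5.4 Placing the Light Items

To place the light items, we need their biases against the exceptional items. There are too many of these to include in the advice.

**Lemma 12.** *Fix $x\in U$. With $O(k^3\log M)$ bits of advice, the decoder computes numbers $\tilde\theta(\ell,x)$, for $\ell\in L$, such that $|\tilde\theta(\ell,x)-\theta(\ell,x)|\le2\xi$ whenever $\ell$ and $x$ are linked.*

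*Proof.* Let $\Lambda$ be the set of light items linked to $x$. We first show that, after a reweighting, their comparisons with $x$ are almost independent within each surviving component.

Let $D\subseteq\Lambda$ have between 1 and $k$ items, and put $C=D\cup\{x\}$. This set is a clique with exactly one item in $U$. The *pattern* of an order of $C$ is the vector $u\in\{\pm1\}^D$ with $u_\ell=1$ when $\ell$ precedes $x$. Let $\nu_j(u)$ and $\hat\nu(u)$ be the averages of $P_j^C(\omega)$ and $\hat\mu(\omega)$ over the orders $\omega$ with pattern $u$. Define the product distribution
$$B_j(u)=\prod_{\ell\in D}\frac{1+u_\ell\,\theta_j(\ell,x)}2 .$$

For $j\in N$ and distinct $\ell,\ell'\in D$, inequality (5.1) gives $|\theta_j(\ell,\ell')|\le14\tau$. The factors of (2.1) that belong to pairs in $D$ therefore have a product within $\beta=14k^2\tau$ of 1. Hence there is a constant $c_j>0$ such that
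$$(1-\beta)c_jB_j(u)\le\nu_j(u)\le(1+\beta)c_jB_j(u)\qquad\text{for all }u .$$

Each pattern belongs to between 1 and $k!$ orders, so $1/k!\le\sum_u\nu_j(u)\le1$. It follows that $1/(2\,k!)\le c_j\le2$. Define
$$\nu^*=\sum_{j\in N}W_j(C)\,c_jB_j .$$
By Lemma 9,
$$\sum_u|\hat\nu(u)-\nu^*(u)|\le2^k\eta+2^{k+1}\beta\le30k^22^k\tau,\qquad\sum_u|\hat\nu(u)|\le2^{k+1}.\tag{5.4}$$

Now apply Lemma 5 a second time. Use the singletons of $\Lambda$, the index set $N$, the values $\theta_j(\ell,x)$, and the coarser threshold $\xi$. This gives survivors $N'\subseteq N$, exceptional items $U_x$, and a filter $G$ with values $R'_j$.

The advice lists the items $\ell\in U_x$ with their biases $\theta(\ell,x)$, to accuracy $\xi$. It also describes a function $\tilde G$ within $\tau$ of $G$. By (3.1), this takes $O(k^3\log M)$ bits.

For $\ell\in L\setminus U_x$, let $D$ consist of $\ell$ and the anchors of $G$. The decoder sets
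$$\tilde\theta(\ell,x)=\frac{\sum_u\hat\nu(u)\tilde G(u)\,u_\ell}{\sum_u\hat\nu(u)\tilde G(u)},$$
or 0 if the denominator vanishes.

Suppose that $\ell\in\Lambda$. With $\nu^*$ and $G$ in place of $\hat\nu$ and $\tilde G$, the ratio becomes
$$\frac{\sum_{j\in N'}W_j(C)\,c_jR'_j\,\theta_j(\ell,x)}{\sum_{j\in N'}W_j(C)\,c_jR'_j}.$$
This is a convex combination of numbers within $\xi$ of $\theta(\ell,x)$. The term $j=1$ shows that its denominator $\Delta$ is at least $\alpha/(2\,k!)$.

By (5.4) and the bound $|G|\le(2/\xi)^k$, the replacement changes the numerator and the denominator by at most
$$32k^2(4/\xi)^k\tau\le\frac{\alpha\xi}{8\,k!}\le\frac{\xi\Delta}4 .$$
It therefore changes the ratio by at most $\xi$. ∎

*Proof of Theorem 8.* With probability at least $1-1/(3k)$, the estimates of Lemma 9 are accurate and the samples contain a guide. Assume both.

The decoder applies Lemma 12 to each $x\in U$, and puts $\tilde\theta(\ell,c)=\hat\theta(\ell,c)$ for $c\notin U$. It orders $K=H\cup U^+$ by Lemma 11. It then places each $\ell\in L$ in the gap just before the first $c\in K$ with $\tilde\theta(\ell,c)>2\xi$. If there is no such $c$, it places $\ell$ at the end. Light items in the same gap are ordered arbitrarily. The output is this ranking, with the strengths $\hat s$.

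If $c\in K$ and $c<\ell$, the pair is linked and $\theta(\ell,c)\le0$. Hence $\tilde\theta(\ell,c)\le2\xi$. So $\ell$ is placed after all earlier items of $K$.

Let $c^*$ be the first item after $\ell$ with strength above $4\xi$, if there is one. Then $c^*\in K$ and the pair $(\ell,c^*)$ is short. Hence $\tilde\theta(\ell,c^*)>2\xi$, and $\ell$ is placed before $c^*$.

Thus every misordered pair consists of two items of strength at most $4\xi$. By Lemma 2, the output is within $16m^2\xi=\varepsilon$ of $P_1$.

The advice is dominated by the at most $4k^2$ uses of Lemma 12, which take $O(k^5\log M)$ bits. The running time of the decoder is dominated by Lemma 9. ∎

### 5.5 Sample Complexity and Lower Bounds

The following two theorems are proved in Appendix C.

**Theorem 13.** *Without a limit on running time, $O(km\,\varepsilon^{-2}\log M)$ samples suffice to learn $\mathcal M$ to total variation distance $\varepsilon$ with probability $2/3$. Conversely, there are absolute constants $m_0$ and $\varepsilon_0>0$ such that $\Omega(m/\varepsilon^2)$ samples are necessary whenever $m\ge m_0$ and $\varepsilon\le\varepsilon_0$. The lower bound holds for $k=1$, with all spreads equal to a known value that depends on $m$ and $\varepsilon$.*

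A *$t$-junta* is a Boolean function that depends on at most $t$ of its $r$ variables. The known algorithms for learning juntas from uniform examples take time $r^{\Theta(t)}$ (Mossel et al., 2004; Valiant, 2015).

**Theorem 14.** *Suppose the guarantee of Theorem 7 could be achieved, for $\delta=1/10$, in time $g(k)(m/\varepsilon)^{O(1)}$. Then $t$-juntas could be learned exactly from uniform examples in time $g'(t)\,r^{O(1)}$, for some function $g'$.*

## Appendix A: Proof of Lemma 2

We may assume $\zeta<1/(4m^2)$. Let $Q$ have the strengths of $P$ and the center of $P'$.

The biases of $P$ and $Q$ differ on at most $m^2/2$ pairs. On those pairs, both biases have absolute value at most $\zeta$. Comparing the products in (2.1), and then their normalizing constants, gives
$$Q(\sigma)\ge\Bigl(\frac{1-\zeta}{1+\zeta}\Bigr)^{m^2}P(\sigma)\ge(1-2m^2\zeta)P(\sigma).$$
Hence $d_{TV}(P,Q)\le2m^2\zeta$.

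Corresponding spreads of $Q$ and $P'$ differ by at most $2\zeta$. Consider two truncated geometric laws on the same range, with parameters $\phi\le\psi$ and normalizing constants $Z_\phi\le Z_\psi$. Both give $v$ probability at least $\phi^v/Z_\psi$. Their distance is therefore at most
$$\frac{Z_\psi-Z_\phi}{Z_\psi}\le\frac{(\psi-\phi)\sum_{v\ge1}v\psi^{v-1}}{Z_\psi}\le2m\zeta .$$
Summing over the $m$ independent insertions gives $d_{TV}(Q,P')\le2m^2\zeta$. ∎

## Appendix B: Proof of Theorem 4

Call the earliest item of a clique its *leader*, and call the other items its *followers*. The *weight* of a ranking is $\prod_c\phi_c^{V_c}$.

**Step 1: making weak items uniform.** Obtain $P'$ from $P$ by setting the spread of every weak item to 1. The ratio of the old weight of a ranking to its new weight lies between $(1-2/m^2)^{m^2/2}\ge1/4$ and 1. Hence $P\ge P'/4$ pointwise.

**Step 2: changing the center.** Call a follower $b$ with leader $a$ *bad* if $\phi_b^{\,b-a-1}<\rho$ in $P'$. The pair is then short and $b$ is not weak, so $b$ is the first non-weak item after $a$. Each clique therefore has at most one bad follower. The corresponding intervals $[a,b)$ of different cliques are disjoint.

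In each such interval, move the members of its clique to the end of the interval, keeping their order, and set $\phi_a=0$. Call the resulting model $P''$.

No ranking gains weight. To see this, write the weight as a product over pairs. Only two kinds of pairs are affected.

* The later item of the pair, in the new center, is a modified leader $a$. The new factor is 1 if $a$ comes second in the ranking, and 0 otherwise. When $a$ comes second, the old factor was also 1: either the pair was not inverted, or the other item was later than $a$ and had spread 1.
* The pair changed order in the center and contains no modified leader. Both items have spread 1, so the factor is 1 in both models.

The contribution of $[a,b)$ to the normalizing constant was at most $\prod_{i=a}^{b-1}i$. It now equals this product divided by the new rank of $a$. Each interval therefore lowers the normalizing constant by a factor of at most $m$, and $P'\ge m^{-r}P''$.

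For a follower $b$ with leader $a$, let $d_b$ count the items outside its clique that lie between $a$ and $b$ in the new center. We claim that
$$\phi_b^{\,d_b}\ge\rho^{\,r+1}.\tag{B.1}$$

If $b$ is bad, then $d_b=0$. Otherwise, only moved items can newly lie between $a$ and $b$, so $d_b\le(b-a-1)+r$. A moved item of another clique can lie between them only if the bad follower of that clique does too. That follower was not moved, so $b-a-1\ge1$ in this case. Thus $d_b\le(r+1)(b-a-1)$, which proves (B.1).

**Step 3: running the insertion process of $P''$.** Say that the process has *succeeded* so far if:

* every leader was inserted at the very end;
* every follower was inserted immediately after the members of its clique already present;
* no other item was inserted between two members of a clique.

On success, each gap between neighbouring members of a clique has a *depth*, which is the number of items after that gap. These depths are distinct positive integers. Let $\mathcal D$ be the set of depths. Put $\Psi=\prod_{d\in\mathcal D}d$ on success, and $\Psi=0$ after a failure. Initially $\Psi=1$.

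A leader is inserted correctly with probability at least $1/m$. When a follower $b$ arrives, at most $d_b$ items follow its clique, because the leader was inserted at the end. By (B.1), $b$ is inserted correctly with probability at least $\rho^{r+1}/m$. Neither kind of correct insertion decreases $\Psi$.

Now consider any other item, inserted with $V=v$. It causes a failure exactly when $v\in\mathcal D$. Otherwise it raises by one every depth greater than $v$. For every $u\ge0$,
$$\sum_{\substack{0\le v\le u\\ v\notin\mathcal D}}\ \prod_{\substack{d\in\mathcal D\\ v<d\le u}}\Bigl(1+\frac1d\Bigr)=u+1 .$$
This holds for $u=0$. Passing from $u-1$ to $u$ adds 1 to the sum if $u\notin\mathcal D$, and multiplies the sum by $(u+1)/u$ if $u\in\mathcal D$. So the identity follows by induction.

Consequently, an insertion that is uniform on $\{0,\dots,u\}$ does not decrease $\Psi$ in conditional expectation. The law of $V$ is non-increasing, so it is a mixture of such uniform laws. The same conclusion therefore holds for it.

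At the end of the process, $\mathbb E\Psi\ge(\rho^{r+1}/m)^r$ and $\Psi\le m^r$. Success makes all the cliques contiguous. Under $P$, they are thus contiguous with probability at least
$$\tfrac14\,m^{-3r}\rho^{\,r(r+1)}\ge(2m)^{-5r^2}.$$

For a single short pair $a<b$, perform Step 2 whether or not $b$ is bad. Steps 1 and 2 cost a factor of $4m$. The leader is inserted last with probability 1, and the follower is inserted correctly with probability at least $1/m$. Finally, $\Psi\le m$. This gives the bound $1/(4m^3)$. ∎

## Appendix C: Omitted Proofs of Section 5.5

In this appendix, $r=\lfloor m/2\rfloor$. For $i\le r$, let $X_i(\sigma)=1$ if item $2i-1$ precedes item $2i$, and let $X_i(\sigma)=-1$ otherwise. Let $T_i$ be the map on rankings that exchanges these two labels. It flips $X_i$ and fixes every other coordinate of $X$.

**Proof of Theorem 13.** By Lemma 2, rounding the strengths and the weights gives an $O(\varepsilon)$-cover of all $k$-mixtures with $M^{O(km)}$ members. Theorem 3 gives the upper bound.

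For the lower bound, give every item the same strength $s$. For $z\in\{\pm1\}^r$, let $P_z$ have center $1,\dots,m$, with $2i-1$ and $2i$ exchanged whenever $z_i=-1$. Every third item has the same bias against $2i-1$ as against $2i$. Hence (2.1) gives
$$P_z(\sigma)=h(\sigma)\prod_{i=1}^r\bigl(1+s\,z_iX_i(\sigma)\bigr),$$
where $h$ is invariant under every $T_i$ and does not depend on $z$. Thus $X$ is a sufficient statistic for $z$, and its coordinates are independent signs with means $sz_i$.

Assume $s\le1/2$ and $s\sqrt r\le1$. Then $D_{KL}(P_z\|P_{z'})\le3rs^2$ for all $z,z'$. If $z$ and $z'$ differ in at least $r/4$ places, a majority vote of the signs $z_iX_i$ over those places shows that
$$d_{TV}(P_z,P_{z'})\ge c\,s\sqrt r$$
for an absolute constant $c>0$. The Gilbert–Varshamov bound gives at least $e^{r/8}$ vectors that are pairwise this far apart.

Take $s=3\varepsilon/(c\sqrt r)$. An $\varepsilon$-accurate estimate then identifies $z$ among these vectors. By Fano's inequality (Yu, 1997), doing so with probability $2/3$ from $n$ samples requires
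$$3nrs^2+\log2\ge r/12 .$$
For large $m$, this gives $n=\Omega(m/\varepsilon^2)$. ∎

**Proof of Theorem 14.** Let $f:\{\pm1\}^r\to\{0,1\}$ be a $t$-junta. We may assume that $f$ is not identically zero, so a uniform example is positive with probability at least $2^{-t}$.

Given a positive example $x$, draw a uniform ranking of $m=2r$ items subject to $X(\sigma)=x$. The result is a sample from the uniform distribution $\mathcal M$ on $\{\sigma:f(X(\sigma))=1\}$. Membership in this set depends only on the relative order of $2t$ items.

The uniform distribution conditioned on one such relative order is a generalized Mallows model. Its center starts with those $2t$ items in the given order, all with spread 0, and every other item has spread 1. So $\mathcal M$ is a mixture of at most $(2t)!$ models.

Learn $\hat{\mathcal M}$ with $\varepsilon=2^{-t}/10$. The distance $d_{TV}(\mathcal M,T_i\mathcal M)$ is 0 if variable $i$ is irrelevant, and at least $2^{-t}$ if it is relevant. It is within $2\varepsilon$ of
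$$d_{TV}(\hat{\mathcal M},T_i\hat{\mathcal M})=\mathbb E_{\sigma\sim\hat{\mathcal M}}\Bigl(1-\frac{\hat{\mathcal M}(T_i\sigma)}{\hat{\mathcal M}(\sigma)}\Bigr)_+ ,$$
which we can estimate to accuracy $\varepsilon$ by sampling. This identifies the relevant variables. A further $O(t2^t)$ examples reveal the truth table. ∎
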